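# Sublattices of the Search Space for Learning Well-Founded Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of Well-Founded Grammars searches among the specializations of a target grammar that still parse its representative examples. We ask which finite lattices can occur inside this search space. The space has been described as a distributive lattice. We show that it is a lattice, but with different operations, and that no nontrivial lattice identity holds in all such spaces. We then prove an embedding theorem: a finite lattice is a sublattice of some search space if and only if the cycles of its join-dependency relation satisfy an exchange condition, which can be tested in polynomial time. Every such lattice already occurs in the search space of a single chain of unary rules.

## 1 Introduction

Grammar induction is often organized as a search through hypotheses ordered by generality. Well-Founded Grammars (WFGs) and their lexicalized extension were designed for such a search (Muresan, 2006; Muresan and Rambow, 2007). Each rule of the target has one simplest example. The hypotheses are obtained by unfolding rules while keeping these examples parsable. Muresan (2012) presents this space as a complete lattice whose bounds are computed one rule at a time, and states without proof that it is distributive.

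The rules interact, however. Once a rule has been specialized, only its specialized form can be unfolded into other rules. For this reason the rule-by-rule operations are not the bounds of the specialization order, even in the running example of that paper. So how complicated can this order be? More precisely, *which finite lattices embed in the search space of a WFG?*

The same question has been studied for other families of lattices. Every finite lattice embeds in a finite partition lattice (Pudlák and Tůma, 1980). The sublattices of the lattices of suborders of finite orders are exactly the finite lower bounded lattices, those with no cycle of join-dependencies (Sivák, 1978). Tamari lattices, which also arise from a rewriting step on trees, satisfy nontrivial identities (Santocanale and Wehrung, 2013).

In this paper we answer the question for WFGs. We first determine the lattice operations: the meet is intersection of languages, and the join is given by connectivity in a graph. We then show that the embeddable lattices are exactly those with a property that we call *cycle exchange*. This class lies strictly between Sivák's class and the class of all finite lattices. The theorem also characterizes the sublattices of the lattices of increasing forests, ordered by inclusion of ancestor relations. To our knowledge both characterizations are new.

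Several of our tools have classical sources. Lemma 2 is a tree analogue of Tilson's (1972) theorem on intersections of free submonoids, and Lemma 3 is a folding argument in the style of Stallings (1983). Representing a lattice by repeatedly replacing labelled edges goes back to Whitman (1946), Jónsson (1953) and Pudlák and Tůma (1980). To handle dependency cycles we combine it with the standard mod 2 homology cover of a graph.

## 2 Well-Founded Grammars and Their Search Spaces

A WFG is a context-free grammar without empty rules or cycles. It has lexical rules $A\to a$, whose left-hand sides are the *preterminals*, and a set $R$ of rules $A\to B_1\dots B_n$, where the $B_i$ are nonterminals and $A$ is not a preterminal. The nonterminals are partially ordered, with the start symbol on top. The left-hand side of a rule in $R$ is comparable with each $B_i$, and every non-preterminal has a rule whose right-hand symbols all lie strictly below it.

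An *observable* is a pair $\langle w,A\rangle$ such that the non-preterminal $A$ derives the string $w$. We write $Ob(G)$ for the set of observables of $G$. We fix an unambiguous target WFG $\top$ whose nonterminals are all reachable. Each of its observables then has exactly one derivation.

Figure 1 recalls the running example of Muresan (2012).

| Rule | Example | Rule | Example |
|---|---|---|---|
| $N\to D$ | $1$ | $N\to N\ D$ | $11$ |
| $F\to N$ | $1$ | $F\to Lbr\ E\ Rbr$ | $(1)$ |
| $T\to F$ | $1$ | $T\to T\ Prod\ F$ | $1*1$ |
| $E\to T$ | $1$ | $E\to E\ Sum\ T$ | $1+1$ |

Figure 1: The expression grammar and its representative examples. The preterminal $D$ derives the digits.

### 2.1 Properties of Rule Specialization

**1) Representative trees.** We write a derivation as a tree labelled by rules of $R$. A node has one child for each non-preterminal on the right-hand side of its rule. The *representative set* $E_R$ contains, for each $r\in R$, one observable whose tree $\tau_r$ has least height among the trees with root label $r$.

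If $s$ labels a non-root node of $\tau_r$, then $\tau_s$ has smaller height than $\tau_r$. We can therefore give the rules *ranks* $1,\dots,|R|$ so that

$$\text{every non-root label of }\tau_r\text{ has smaller rank than }r. \tag{1}$$

The rank of a node is the rank of its label. Property (1) is all that we use of minimality.¹

> ¹ We read ground derivation length as the height of the derivation from the stated category. Property (1) also holds if the examples are shortest strings, or if only ordered non-recursive rules occur below the roots, as Muresan (2012) takes to be the case.

**2) Tiles.** A *prefix* of a tree is a nonempty set of nodes closed under taking parents, together with their addresses and labels. Let $G=(t_r)_{r\in R}$, where $t_r$ is a prefix of $\tau_r$. We call the $t_r$ *tiles*. Each tile is a partial derivation and so defines a rule. By unambiguity that rule determines the tile, so we identify $G$ with the resulting grammar. The tiles of $\top$ are single nodes.

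We say that $G$ *tiles* a tree if the tree can be partitioned into copies of tiles of $G$. Then $Ob(G)$ consists of the observables of $\top$ whose trees are tiled by $G$. There is only one tile for each root label, so a tiling is forced from the top down. We will use this in the following form.

> **(F)** Suppose that $v$ begins a $G$-tile and $u$ is a proper descendant of $v$. The address of $u$ relative to $v$, together with the labels from $v$ down to the parent of $u$, determines whether $u$ begins a $G$-tile. If it does not, the same data determine the label of $u$.

**3) Specialization.** A *specialization step* replaces a rule $A\to\alpha B\gamma$ by $A\to\alpha\beta\gamma$, where $B\to\beta$ is another rule of the current grammar. The step must preserve the parsing of $E_R$: every rule must still derive its own representative example. We write $G\sqsupseteq H$ if $H$ is reachable from $G$ by zero or more steps. The *search space* is

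$$\mathcal L=\{G:\top\sqsupseteq G\}.$$

Call a family of tiles *admissible* if it tiles every $\tau_r$. By unambiguity, a step amounts to grafting one current tile onto another so that the result is again an admissible family.

**4) Conformality.** Let $E_{gen}$ be finite, with $E_R\subseteq E_{gen}\subseteq Ob(\top)$, and put $\mathbb S(G)=Ob(G)\cap E_{gen}$. The target is *conformal* if two conditions hold. Every specialization step within $\mathcal L$ makes the rewritten rule lose an example of $E_{gen}$, and no inverse step makes a rule of $\top$ gain one. We assume conformality only where we say so.

**5) Cuts and links.** Regard the trees $\tau_r$ as disjoint. For an admissible $G$, the *cut set* $C(G)$ consists of their non-root nodes that begin a $G$-tile.

Let $v$ be a non-root node labelled $r$, let $u$ be a proper descendant of $v$ at relative address $\pi$, and let $u'$ be the node of $\tau_r$ at address $\pi$. Suppose that the path from $v$ to $u$ and the path from the root of $\tau_r$ to $u'$ carry the same labels, endpoints included. We then call $\{u,u'\}$ a *link* with *guard* $v$. By (F),

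$$v\in C(G)\ \Longrightarrow\ \bigl(u\in C(G)\iff u'\in C(G)\bigr). \tag{2}$$

The two ends of a link have equal rank. By (1), the guard has larger rank.

### 2.2 Operations of the Grammar Lattice

**Lemma 1.** *The members of $\mathcal L$ are exactly the admissible families. For admissible $G$ and $H$, the following are equivalent:*

*(a) $G\sqsupseteq H$;*

*(b) every tile of $H$ can be partitioned into tiles of $G$;*

*(c) $C(G)\supseteq C(H)$.*

*Proof.* A step builds its new tile from old ones, so (a) implies (b). Under (b), subdividing the $H$-tiling of $\tau_r$ gives its $G$-tiling, which proves (c). Under (c), the nodes immediately below the top $H$-tile of $\tau_r$ all begin $G$-tiles, which proves (b).

Assume (b), and treat the rules in decreasing order of rank. By (1), the $H$-tile of $r$ consists of the $G$-tile of $r$ and of $G$-tiles of smaller rank. The latter have not yet been changed, so we can graft them on one at a time, from the top down. At every moment each tile of $H$ can be partitioned into current tiles. The current family is thus admissible, and (a) follows.

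Finally, (b) always holds for $G=\top$, so every admissible family is in $\mathcal L$. □

**Lemma 2.** *Any $G_1,G_2\in\mathcal L$ have a greatest lower bound, and*

$$C(G_1\wedge G_2)=C(G_1)\cap C(G_2),\qquad Ob(G_1\wedge G_2)=Ob(G_1)\cap Ob(G_2).$$

*Proof.* Let $\tau$ be a tree with root label $r$ that both grammars tile. Let $t(\tau)$ be its prefix that stops just above the first non-root nodes that begin a tile in both tilings.

We show by induction on depth that $t(\tau)=t(\tau_r)$. Suppose that a node and its ancestors occur in both prefixes with the same labels, and consider one of its children. By (F), the child begins a $G_j$-tile in $\tau$ exactly when it does so in $\tau_r$. Hence it belongs to both prefixes or to neither. If it belongs to both, it fails to begin a $G_j$-tile for some $j$, and (F) shows that its two labels agree.

Put $M=(t(\tau_r))_{r\in R}$. By induction on tree size, $M$ tiles every tree that both $G_1$ and $G_2$ tile, and its tiles begin exactly where both of theirs do. So $M$ is admissible and $C(M)=C(G_1)\cap C(G_2)$. By Lemma 1, $M$ is the greatest lower bound, and every tree tiled by $M$ is tiled by both grammars. □

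**Lemma 3.** *Let $G_1,\dots,G_m\in\mathcal L$, with $m\ge1$, and put $C_0=\bigcup_j C(G_j)$. These grammars have a least upper bound. Its cut set consists of the nodes connected to $C_0$ by a possibly empty sequence of links with guards in $C_0$.*

*Proof.* Let $W'$ be the set described. By (2) and Lemma 1, the cut set of every upper bound contains $W'$. It suffices to find an admissible $H$ with $C_0\subseteq C(H)\subseteq W'$.

If a node $u$ of a representative tree lies at address $\pi$ in a $G_j$-tile with root label $r$, let $\mu_j(u)$ be the node at address $\pi$ in $\tau_r$. The map $\mu_j$ preserves labels and fixes roots. It sends a non-root node to a root exactly when that node is in $C(G_j)$. Let $\sim$ be the equivalence generated by all pairs $u\sim\mu_j(u)$, and let $W$ be the set of non-root nodes equivalent to a root. Then $C_0\subseteq W$.

To see that $W\subseteq W'$, take a shortest sequence of generating pairs from $u\in W$ to a root. Its last non-root node lies in $C_0$. Every earlier pair consists of distinct non-root nodes $x$ and $\mu_j(x)$. The $G_j$-tile containing $x$ is not the top tile of its tree, since otherwise $\mu_j(x)=x$. Its first node therefore lies in $C(G_j)$, and it guards a link between $x$ and $\mu_j(x)$.

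It remains to show that $W$ is a cut set. Write $ui$ for the $i$th child of $u$. If $u'=\mu_j(u)$, then either $u'i=\mu_j(ui)$ or both children lie in $C(G_j)$. By transitivity,

$$u\sim u'\ \Longrightarrow\ ui\sim u'i\ \text{ or }\ ui,u'i\in W.$$

Let $P(u)$ be the prefix of the subtree at $u$ that stops just above the first proper descendants in $W$. The implication above gives, by induction on height, $P(u)=P(u')$ whenever $u\sim u'$. A node of $W$ labelled $r$ is equivalent to the root of $\tau_r$. Hence the family $H=(P(\text{root of }\tau_r))_{r\in R}$ tiles every representative tree, and $C(H)=W$. □

**Theorem 1.** *The search space $\mathcal L$ is a finite lattice, with the operations of Lemmas 2 and 3. If $\top$ is conformal, then*

$$G\sqsupseteq H\iff Ob(G)\supseteq Ob(H)\iff \mathbb S(G)\supseteq\mathbb S(H).$$

*Proof.* The first statement and the implications from left to right follow from the lemmas. Suppose that $\mathbb S(G)\supseteq\mathbb S(H)$. Lemma 2 gives $\mathbb S(G\wedge H)=\mathbb S(H)$. If $G\wedge H\neq H$, the first step from $H$ towards $G\wedge H$ makes some rule lose an example. By unambiguity no other rule can derive that example, and later steps cannot restore it. This is a contradiction, so $G\sqsupseteq H$. □

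For an example, let $[X,Y]$ be the grammar of Figure 1 with the rules $T\to F$ and $F\to N$ replaced by $T\to X$ and $F\to Y$. Figure 2 shows the interval between $[D,D]$ and $\top$.

```
          [F,N] = ⊤
          /     \
         /      [N,N]
     [F,D]      /    \
         \   [N,D]  [D,N]
          \    |    /
             [D,D]
```

Figure 2: An interval in the search space of the expression grammar.

The operations of Muresan (2012) take unions and intersections of tiles, rule by rule. They return $[N,D]$ as the greatest lower bound of $[F,D]$ and $[N,N]$. But $[N,D]$ derives $\langle 11,T\rangle$, which belongs to the generalization set given there, and $[F,D]$ does not. So Lemma 1 and formula (3) of that paper fail for these operations. The actual meet is $[D,D]$. Moreover, omitting $[D,N]$ from Figure 2 leaves a pentagon sublattice, so this search space is not distributive.

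### 2.3 Chains and Increasing Forests

Let $V$ be a finite linearly ordered set. An *increasing forest* on $V$ is a rooted forest in which every parent is smaller than its children. We identify it with the set $\rho$ of pairs $(i,k)$ such that $k$ is a proper ancestor of $i$. These are exactly the subsets of $\{(i,k):i>k\}$ that satisfy

$$(i,j)\in\rho\ \Longrightarrow\ \bigl((i,k)\in\rho\iff(j,k)\in\rho\bigr)\qquad\text{for all } i>j>k. \tag{3}$$

Under inclusion they form a lattice $\mathcal F(V)$, whose meet is intersection. We write $\mathcal F_n$ when $|V|=n$. This lattice has $n!$ elements, and Figure 2 shows $\mathcal F_3$.

Consider the chain of rules $A_i\to A_{i-1}$ for $1\le i\le n$, where $A_0$ is a preterminal. A hypothesis chooses for each $i$ a rule $A_i\to A_j$ with $j<i$, and every choice is admissible. Read $j$ as the parent of $i$, with $j=0$ meaning that $i$ has none. The node for rule $k$ in the tree of rule $i$ is then a cut exactly when $k$ is a proper ancestor of $i$. By Lemma 1, *the search space of the chain is $\mathcal F_n$.*

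For a graph $\Gamma$ on $V$, identify each edge with a pair $(i,k)$, $i>k$, and put

$$cl(\Gamma)=\{(i,k): i>k,\ \Gamma\text{ has a path from }i\text{ to }k\text{ whose vertices are all}\ge k\}.$$

This is the elimination forest familiar from sparse matrix factorization (Liu, 1990). It contains $\Gamma$ and satisfies (3). It is also the least such relation. Indeed, let $\rho\supseteq\Gamma$ satisfy (3), and follow a simple path from $k$ through larger vertices. The first vertex $v$ after $k$ has $(v,k)\in\rho$, and (3) carries this property along each further edge. The join in $\mathcal F(V)$ is therefore the closure $cl$ of the union.

The learning model of Muresan (2012) also requires the target to be conformal and non-terminally separable (NTS). The latter means that $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\gamma$ (Clark, 2006). These requirements do not exclude $\mathcal F_n$.

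**Lemma 4.** *For every $n\ge1$, $\mathcal F_n$ is an interval in the search space of an unambiguous, conformal, NTS target.*

*Proof.* Take the start symbol $A_n$ and the rules

$$A_i\to M_iA_{i-1},\qquad A_i\to M_i'A_i\qquad(1\le i\le n).$$

The preterminals $A_0,M_i,M'_i$ derive distinct letters $a,m_i,m'_i$. Each rule is identified by its first symbol, so the grammar is unambiguous. A factor of a sentential form that is derivable from some $A_i$ must be a suffix, and its first symbol shows that it was derived from $A_i$. Each letter has a unique preterminal. So the grammar is NTS.

The representative strings are $w_i=m_i\cdots m_1a$ and $m'_iw_i$. Let $E_{gen}$ consist of $E_R$ and all observables obtained from it by inserting one $m'_k$ before a non-initial $m_k$.

A step extends a tile over a node that produces some non-initial $m_k$. Consider the example with $m'_k$ inserted at that position. Its tree is the old tile followed by the representative tree of $A_k\to M'_kA_k$. It is therefore derived before the step and not after it. No right-hand side occurs inside another, so no inverse step applies to $\top$. The target is thus conformal.

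The hypotheses in which all recursive rules are fully specialized form an interval. The argument given for the chain identifies this interval with $\mathcal F_n$. □

### 2.4 Embedding Theorem

An *embedding* is an injective map that preserves binary meets and joins. We recall some facts about a finite lattice $L$ (Freese et al., 1995, Chapter II).

Let $J$ be the set of join-irreducible elements of $L$, and let $q_*$ be the unique lower cover of $q\in J$. For distinct $p,q\in J$, we say that $p$ *depends on* $q$ if some $x\in L$ satisfies $p\le q\vee x$ and $p\not\le q_*\vee x$.

A *join-cover* of $p$ is a set $Q$ with $p\le\bigvee Q$. A set $Q'$ *refines* $Q$ if each member of $Q'$ lies below a member of $Q$. A join-cover of $p$ is *minimal* if it is contained in every join-cover of $p$ that refines it. Every join-cover is refined by a minimal one, and minimal join-covers are antichains in $J$. An element $p\in J$ depends on $q$ exactly when $q$ belongs to a minimal join-cover of $p$ other than $\{p\}$ (ibid., Lemma 2.31).

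Consider the elements of $J$ reachable from $p$ by zero or more dependencies. Let $Z(p)$ consist of those from which $p$ can be reached in turn, and let $Z^-(p)$ consist of the others. Both sets are unchanged if $p$ is replaced by a member of $Z(p)$.

**Definition 1.** *A finite lattice $L$ has the **cycle exchange property** if, whenever $p\in J$ and $p\le a\vee b$, there is $q\in Z(p)\cup\{0\}$, with $q\le a$ or $q\le b$, such that*

$$p\vee c=q\vee c,\qquad\text{where } c=\bigvee\{y\in Z^-(p): y\le a\vee b\}.$$

Distributivity says that one can always take $q=p$. Cycle exchange allows $p$ to be traded for $0$ or for another member of its dependency cycle, with the help of elements outside that cycle. We first show that it is necessary for embeddability.

**Lemma 5.** *Every sublattice $L$ of a search space has the cycle exchange property.*

*Proof.* For $x,y\in L$, write $x\equiv_k y$ if $C(x)$ and $C(y)$ contain the same nodes of rank at least $k$. This relation respects meets by Lemma 2. It respects joins by Lemma 3, because a link joins nodes of equal rank and has a guard of larger rank. We obtain an increasing sequence of congruences, from equality at $k=1$ to the total relation at $k=|R|+1$.

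For $p\in J$, let $\ell(p)$ be the largest $k$ with $p\not\equiv_k p_*$. Suppose that $p$ depends on $q$, with witness $x$, and that $q\equiv_k q_*$. Then

$$p=p\wedge(q\vee x)\equiv_k p\wedge(q_*\vee x)\le p_*,$$

so $p\equiv_k p_*$. Thus $\ell(p)\le\ell(q)$, and $\ell$ is constant on each $Z(p)$.

Fix $p$, and put $Z=Z(p)$ and $k=\ell(p)$. Let $\sigma(x)$ be the least element of the $\equiv_{k+1}$-class of $x$. As for any congruence of a finite lattice, $\sigma$ is monotone and preserves joins. Also $\sigma(x)\le x$, and $\sigma(q)<q$ for $q\in Z$.

*Claim.* Let $Q$ be a minimal join-cover of $z\in Z$, let $q\in Q\cap Z$, and put $e=\sigma(\bigvee Q)$. Then

$$Q\cap Z=\{q\},\qquad z\vee e=q\vee e,\qquad q\not\le e.$$

To prove the claim, choose a node $u$ of rank $k$ in $C(z)\setminus C(z_*)$. By Lemma 2, an element $x\in L$ has $u\in C(x)$ exactly when $z\le x$. By Lemma 3, a sequence of links leads from $u$ to a node $u'\in C(q_0)$, for some $q_0\in Q$. Its guards lie in $C(\bigvee Q)$ and have rank greater than $k$, so they lie in $C(e)$.

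Let $d\le q_0$ be the least element of $L$ with $u'\in C(d)$. By (2), for every $x\ge e$ we have $z\le x$ exactly when $d\le x$. Hence $z\vee e=d\vee e$.

It follows that $\{d\}\cup\sigma(Q)$ is a join-cover of $z$ refining $Q$, so it contains $q$. But $q\notin\sigma(Q)$, since $Q$ is an antichain and $\sigma(q)<q$. Therefore $q=d$. As $d$ was chosen independently of $q$, this proves the first two assertions. If $q\le e$, then $z\le e$, and $\sigma(Q)$ would be a join-cover of $z$ that refines $Q$ and omits $q$. This proves the claim.

Now let $p\le a\vee b$, and let $c$ be as in Definition 1. Choose a minimal join-cover $Q$ of $p$ refining $\{a,b\}$. Its members outside $Z$ belong to $Z^-(p)$ and lie below $c$. If $Q\cap Z$ is empty, then $p\le c$ and we take $q=0$.

Otherwise $Q\cap Z=\{q\}$. Then $q$ lies below $a$ or $b$, and $p\le q\vee c$. It remains to prove that $q\le p\vee c$.

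With $e=\sigma(\bigvee Q)$, the claim gives $q\le p\vee e$ and $q\not\le e$. Choose a minimal join-cover $Q'$ of $q$ refining $\{p,e\}$. We have $\bigvee Q'\le\bigvee Q\le a\vee b$. So the members of $Q'$ outside $Z$ lie below $c$, and $\sigma(\bigvee Q')\le e$. If $q'\in Q'\cap Z$, the claim applied to $Q'$ gives $q\le q'\vee e$. Hence $q'\not\le e$, and so $q'\le p$. Altogether $q\le\bigvee Q'\le p\vee c$. □

For the converse we build embeddings from graphs. An *$L$-graph* $\Gamma$ is a finite graph on a linearly ordered set $V$, with edges labelled by elements of $L$. Let $\Gamma_x$ consist of the edges with label at most $x$. Define

$$h:L\to\mathcal F(V),\qquad h(x)=cl(\Gamma_x).$$

For $i>k$ put $U(i,k)=\{x:(i,k)\in h(x)\}$, and put $U(k,k)=L$. These sets are upward closed. We write $\uparrow c$ for $\{x:x\ge c\}$.

Call $\Gamma$ *meet-preserving* if every $U(i,k)$ is closed under binary meets. In that case $h$ preserves meets. Call an edge labelled $c$ *resolved* if it belongs to $cl(\Gamma_a\cup\Gamma_b)$ whenever $c\le a\vee b$. If all edges are resolved, then $h$ preserves joins.

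**Definition 2.** *A **$c$-gadget** is a meet-preserving $L$-graph with all edges resolved, whose two least vertices $s_0<s_1$ satisfy $U(s_1,s_0)=\,\uparrow c$.*

To *substitute* a $c$-gadget for an edge $\{v,w\}$ labelled $c$, delete the edge and add two copies of the gadget. Identify $s_0$ with $v$ in one copy and with $w$ in the other. Identify the two copies of $s_1$ with a single new vertex $m$. Place $m$ above all old vertices, and the other new vertices above $m$, respecting the order within each copy.

**Lemma 6.** *Substitution in a meet-preserving $L$-graph gives a meet-preserving $L$-graph. It leaves $U(i,k)$ unchanged for old vertices $i,k$, and each new edge is resolved within its own copy.*

*Proof.* The last assertion holds because each copy keeps its order. The new edges of label at most $x$ connect $v$ to $w$ exactly when $c\le x$, and they do so through vertices larger than all old ones. This proves the assertion about old vertices.

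We compute the remaining sets $U(i,k)$, writing $U'$ for the sets of the gadget. It suffices to consider simple paths.

Suppose that $k$ is new, so that the path uses only new vertices. If $i$ and $k$ lie in a common copy, the path stays in that copy and $U(i,k)=U'(i,k)$. Otherwise it would have to pass through $m<k$, and $U(i,k)$ is empty.

Suppose that $k$ is old and $i$ is new. By symmetry, let $i$ lie in the copy attached to $v$. Then

$$U(i,k)=\begin{cases}U'(i,s_0)\cap U(v,k)&\text{if } v\ge k,\\ U'(i,s_1)\,\cap\uparrow c\,\cap U(w,k)&\text{if } v<k\le w,\\ \emptyset&\text{if } v,w<k.\end{cases}$$

These formulas follow by splitting a path at its first old vertex, which is $v$ or $w$. The only point needing comment is a path that first reaches $w$ although $v\ge k$. Such a path passes through $m$ and crosses the other copy, so $c\le x$. Then $m$ is also connected to $v$ inside the first copy, and $x\in U'(i,s_0)\cap U(v,k)$, as required.

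In every case $U(i,k)$ is closed under meets. □

**Lemma 7.** *If $L$ has the cycle exchange property, then every $p\in J$ has a gadget.*

*Proof.* A single edge labelled $0$ is a $0$-gadget. If $a$ and $b$ have gadgets, take a two-edge path from $s_0$ to $s_1$, with labels $a$ and $b$ and with its middle vertex largest. It is meet-preserving, and substituting for both edges gives an $(a\vee b)$-gadget.

We use induction on $|Z(p)\cup Z^-(p)|$, which is smaller for each member of $Z^-(p)$ than for $p$. Let $K$ be the set of joins of subsets of $Z^-(p)$. By induction and the preceding paragraph, every member of $K$ has a gadget.

Define a multigraph $\Delta$ on $Z(p)\cup\{0\}$. Distinct vertices $q,q'$ are joined by one edge labelled $c$ for each $c\in K$ with $q\vee c=q'\vee c$. Let $Y$ be the set of pairs $(q,f)$, where $q$ is a vertex of $\Delta$ and $f$ is a set of edges of $\Delta$ whose set of odd-degree vertices is $\{p\}\oplus\{q\}$. Here $\oplus$ denotes symmetric difference.

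We form an $L$-graph $\Gamma$ on $\{s_0\}\cup Y$. The vertex $s_0$ is least, $s_1=(p,\emptyset)$ is next, and the remaining order is arbitrary. There are two kinds of edges:

- a *spoke* labelled $q$ joins each $(q,f)$ to $s_0$;
- a *rim edge* joins any two distinct vertices $(q,f)$ and $(q',f')$, and its label $\lambda\in K$ is the join of the labels in $f\oplus f'$.

We check that $\Gamma$ is meet-preserving. Since $f\oplus f''\subseteq(f\oplus f')\cup(f'\oplus f'')$, two vertices connected by rim edges of $\Gamma_x$ are adjacent in $\Gamma_x$. For $i>k$ in $Y$, the set $U(i,k)$ is therefore $\uparrow\lambda$, where $\lambda$ labels the edge $\{i,k\}$.

Next, every rim edge satisfies $q\vee\lambda=q'\vee\lambda$. Indeed, if $q\ne q'$, these are the only odd-degree vertices of $f\oplus f'$. So $f\oplus f'$ contains a path of $\Delta$ between them, with all labels below $\lambda$. It follows that the condition $q\le x$ is invariant along rim edges of $\Gamma_x$. A simple path to $s_0$ consists of rim edges followed by one spoke, and hence

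$$U\bigl((q,f),s_0\bigr)=\,\uparrow q.$$

Thus $\Gamma$ is meet-preserving and $U(s_1,s_0)=\,\uparrow p$.

Substitute a gadget for each rim edge in turn, and call the result $\Gamma'$. By Lemma 6, it only remains to show that the spokes are resolved in $\Gamma'$.

Consider the spoke at $(q,f)$, with $q\le a\vee b$, and put $\rho=cl(\Gamma'_a\cup\Gamma'_b)$. If $q\le a$ or $q\le b$, the spoke lies in $\rho$. Otherwise $q\in Z(p)$. Cycle exchange then gives an edge $\varepsilon$ of $\Delta$, with label $c\le a\vee b$, from $q$ to some $q'$ below $a$ or $b$.

The pair $(q',f\oplus\{\varepsilon\})$ belongs to $Y$, and its spoke lies in $\rho$. Its rim edge to $(q,f)$ had label $c$. So in $\Gamma'$ these two vertices are joined by a path of new edges, avoiding $s_0$, with all labels below $c$. These edges are resolved, so they lie in $\rho$. Hence $\rho$ contains a path from $(q,f)$ to the least vertex $s_0$. Since $cl(\rho)=\rho$, it contains the spoke at $(q,f)$. □

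**Theorem 2 (Embedding Theorem).** *For a finite lattice $L$, the following are equivalent:*

1. *$L$ embeds in the search space of an unambiguous WFG.*
2. *$L$ embeds in the search space of an unambiguous, conformal, NTS WFG.*
3. *$L$ embeds in some $\mathcal F_n$, the search space of a chain of unary rules.*
4. *$L$ has the cycle exchange property.*

*Proof.* Statement 3 implies statement 2 by Lemma 4. Statement 2 implies statement 1 trivially, and statement 1 implies statement 4 by Lemma 5.

Assume statement 4, with $|L|>1$, the other case being trivial. Take the disjoint union of the gadgets given by Lemma 7, one for each $p\in J$, ordered one after another. This graph is meet-preserving and all its edges are resolved. Its map $h$ is thus a lattice homomorphism into some $\mathcal F_n$. The pair $(s_1,s_0)$ of the $p$-gadget lies in $h(x)$ exactly when $p\le x$. Every $x$ is the join of the join-irreducibles below it, so $h$ is injective. □

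**Corollary 1.**

*(a) Embeddability of $L$ in a search space is decidable in time polynomial in $|L|$.*

*(b) Every finite lower bounded lattice embeds in a search space. A lattice identity that holds in the search spaces of all conformal NTS targets holds in all lattices.*

*(c) No search space contains the five-element diamond $M_3$. Hence all its modular sublattices are distributive.*

*(d) No search space contains the dual of the lattice in Figure 2.*

*Proof.* (a) The dependency relation and the sets $Z(p)$ and $Z^-(p)$ are computable in polynomial time. Definition 1 then quantifies over four elements of $L$.

(b) Without dependency cycles, a minimal join-cover of $p$ refining $\{a,b\}$ is either $\{p\}$ or a subset of $Z^-(p)$. Take $q=p$ or $q=0$, respectively. By Day (1977), an identity that fails in some lattice fails in a splitting lattice, and splitting lattices are finite and lower bounded.

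(c) The three atoms of $M_3$ depend on one another, so $Z^-(p)=\emptyset$ and $c=0$. Cycle exchange would force $q=p$, which is impossible when $a$ and $b$ are the other two atoms. A modular lattice without $M_3$ is distributive.

(d) The dual has the covering relations $0<p<1$, $0<d<a<1$ and $d<b<1$. Here $p$ depends on $a$ and $b$, each of these depends on $p$ and $d$, and $d$ depends on nothing. So $Z(p)=\{p,a,b\}$ and $Z^-(p)=\{d\}$. We have $p\le a\vee b$ and $p\vee d=1$, whereas $q\vee d\ne1$ for all $q\in\{0,a,b\}$. □

The lattice $\mathcal F_3$ is embeddable but not lower bounded, since $[N,D]$ and $[D,N]$ depend on each other, with witness $[F,D]$. Together with (b) and (c), this places the embeddable lattices strictly between the finite lower bounded lattices and all finite lattices.

## 3 Conclusions

We have characterized the finite lattices that occur inside the search spaces of Well-Founded Grammars. They are the lattices with the cycle exchange property, and chains of unary rules already realize all of them. Branching and recursive rules add no further sublattices, and the conformality and NTS assumptions remove none.

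Along the way we confirmed that the search space is a lattice and corrected its operations. Because its meet is intersection of languages, every positive sample has a unique most specific consistent hypothesis in the space. Our results concern the order on the hypotheses, and do not address the correctness or running time of any particular learning algorithm.
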